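# A short proof of the optimality conditions for Goursat-Darboux systems in domains with curvilinear boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Belbas's maximum principle for a controlled Goursat-Darboux system in a domain bounded by two characteristics and a monotone curve. The co-state is defined by one Volterra equation. For Lipschitz dynamics and data that are $C^1$ in the state variables, an exact increment identity gives the extremum principle almost everywhere, and wherever the control, the state gradient and the co-state are continuous. Suppose also that the coefficients are smooth along the process, and that the curve consists of finitely many horizontal, vertical and non-characteristic arcs. Then the same equation gives the Hamiltonian equations and their side conditions, which determine the co-state among piecewise smooth functions. The jump formula of the original paper is corrected.

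## 1. Introduction.

A controlled Goursat-Darboux system is an equation

$$x_{st}=f(s,t,x,x_s,x_t,u),\qquad x(s,0)=x_1(s),\quad x(0,t)=x_2(t). \tag{1.1}$$

For rectangular domains, maximum principles go back to [E, PS, S]. Solutions with summable mixed derivatives are treated in [LS], and linear problems with multipoint costs in [Sl].

Belbas [B1] replaced the rectangle by the region under a monotone curve, and allowed cost terms on the curve and at finitely many of its points. His maximum principle consists of Hamiltonian equations, side conditions that make them uniquely solvable, and an extremum principle. His proof, the only one known to us for such domains, starts from a representation of the co-state by the matrix Riemann function. It differentiates that representation term by term, and solves the resulting problem by induction over zones of subdomains.

We prove all three parts, keeping the theorem numbers of [B1]. The argument is shorter for the following reasons.

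(1). The co-state solves the transposed integral form of (1.1). Fubini's theorem supplies the boundary terms, and no Riemann function is needed.

(2). One differentiation of this equation gives both the Hamiltonian equations and the conditions on the curve. One linear ordinary differential equation gives both the jumps and the limits at vertices. Uniqueness needs no induction.

(3). Averaging the coefficients between two trajectories makes the formula for the increment of the cost exact. A needle variation then requires only uniform convergence, and there is no remainder to estimate.

The extremum principle uses only assumption (A1) of section 2. The differential statements also use the smoothness and boundary assumptions (A2), (A3) of section 3, which spell out what [B1] assumes or uses. The jump formula printed in [B1] omits a term, and we prove the correct one (Remark 4.1).

The general tools are not ours. Operator equations of Volterra type were developed for control problems by Sumin [Su]. For rectangles, the integral form of the adjoint equation is classical. It is recalled in [B1, (1.8)], where the possibility of an extension is mentioned but not pursued, and [B2] works with the triple $(x,x_s,x_t)$ as we do. The device in (3) is the averaged adjoint of [St, DS]; to our recollection, linearization by mean values also occurs in the work of Plotnikov and Sumin. The weighted norm of appendix B is Bielecki's [Bi]. Our contribution is to obtain the whole curvilinear theory from these tools.

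## 2. Statement of the problem.

Let $\gamma$ be a continuous, piecewise $C^2$ curve joining $(a,0)$ to $(0,b)$ through the open first quadrant, along which $s$ does not increase and $t$ does not decrease. Let $G$ be the closed region between $\gamma$ and the axes. With $\mu$ the arc length and $(n_1,n_2)$ the exterior unit normal, we have $ds=-n_2\,d\mu$ and $dt=n_1\,d\mu$ on $\gamma$.

A finite set $\mathbf P\subset\gamma$ of *vertices* is given, containing the end points and the corners. An *arc* is the part of $\gamma$ between consecutive vertices. A *vertex line* is a horizontal or vertical line through a vertex. Removing these lines from $\operatorname{int}G$ leaves the *regular part* $G_R$, whose components we call *cells*.

For $X=(s,t)\in G$, let $A_t=(\alpha(t),t)$ be the rightmost point of $G$ at height $t$, and $B_s=(s,\beta(s))$ the highest point of $G$ above $s$. Ordering points coordinatewise, put

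$$W(X)=[0,s]\times[0,t],\qquad E(X)=\{Y\in G:Y\ge X\},\qquad \gamma(X)=\gamma\cap E(X).$$

Thus $W(X)\subset G$, and $\gamma(X)$ runs from $A_t$ to $B_s$.

The state $x$ takes values in $\mathbb R^n$. A control is a Borel function from $G$ to a compact set $\mathbf U\subset\mathbb R^m$. Optimality may be understood among all controls, or among the piecewise continuous ones as in [B1]. We write $y=(x,p,q)$, where $p,q$ stand for $x_s,x_t$, and define

$$Tz(X)=\Big(\iint_{W(X)}z,\ \int_0^t z(s,\tau)\,d\tau,\ \int_0^s z(\sigma,t)\,d\sigma\Big).$$

The integral form of (1.1) is

$$y=y_0+Tf(\cdot,y,u),\qquad y_0=\big(x_1(s)+x_2(t)-x_1(0),\ x_1'(s),\ x_2'(t)\big). \tag{2.1}$$

With $\eta=x_\mu=-n_2p+n_1q$, the functional to be minimized is

$$J(u)=\iint_G\Phi(X,y,u)+\int_\gamma\Phi_1(X,x,\eta)\,d\mu+\sum_{P\in\mathbf P}\Phi_0(P,x(P)). \tag{2.2}$$

Throughout, we assume:

**(A1)** The data $x_1,x_2$ are $C^1$, and $x_1(0)=x_2(0)$. The functions $f,\Phi,\Phi_1,\Phi_0$ and their first derivatives in $x,p,q,\eta$ are continuous (for $\Phi_1$, on each closed arc separately). The function $f$ is uniformly Lipschitz in $y$.

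At a vertex, $\Phi_1$ and the normal are taken from one fixed adjacent arc. By Lemma B.1, equation (2.1) has exactly one bounded Borel solution for each control. We write $\|\cdot\|$ for the supremum norm.

## 3. Hamiltonian equations.

Fix a control $u$ with state $y$. Derivatives of the data are evaluated along this process, and $D_s,D_t,D_\mu$ denote total derivatives. Co-states and gradients are row vectors, and

$$H(X,y,\psi,u)=\Phi(X,y,u)+\psi f(X,y,u).$$

For a triple $g=(g_0,g_1,g_2)$ of row-valued functions, put

$$T^*g(X)=\iint_{E(X)}g_0+\int_t^{\beta(s)}g_1(s,\tau)\,d\tau+\int_s^{\alpha(t)}g_2(\sigma,t)\,d\sigma .$$

The cost terms on $\gamma$ enter through

$$k(X)=\int_{\gamma(X)}\Phi_{1,x}\,d\mu+\Phi_{1,\eta}(A_t)-\Phi_{1,\eta}(B_s)+\sum_{P\in\mathbf P\cap\gamma(X)}\Phi_{0,x}(P). \tag{3.1}$$

The *co-state* is the unique bounded Borel solution (Lemma B.1) of

$$\psi=k+T^*(\Phi_y+\psi f_y). \tag{3.2}$$

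This is the Hamiltonian equation in integral form, and it is all that section 5 needs. For the rest of this section and in section 4, we also assume:

**(A2)** Along the process, $f_x,\Phi_x$ are continuous on $G$, and $f_p,f_q,\Phi_p,\Phi_q$ are restrictions to $G$ of $C^1$ functions. On each closed arc, $\Phi_{1,x}$ is continuous and $\Phi_{1,\eta}$ is $C^1$.

**(A3)** Each arc is either *flat* (horizontal or vertical) or *oblique* ($n_1n_2>0$ at its interior points).

Assumption (A2) makes precise the differentiability hypothesis of [B1, Theorem 3.1]. Assumption (A3) is implicit in [B1], which treats the ends of flat parts as vertices and divides by $n_1(A_t)$ and $n_2(B_s)$ throughout $G_R$. If the set of points with a horizontal or vertical tangent has finitely many components, (A3) can be arranged by adding vertices with $\Phi_0=0$.

As in [B1], put

$$F=\Phi_x-D_s\Phi_p-D_t\Phi_q,\qquad F_1=n_1\Phi_p+n_2\Phi_q+\Phi_{1,x}-D_\mu\Phi_{1,\eta},$$

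$$F_0(P)=\Phi_{0,x}(P)-\big(\Phi_{1,\eta}(P+)-\Phi_{1,\eta}(P-)\big),$$

where $P\pm$ refers to increasing $\mu$, and $F_0=0$ at the two ends of $\gamma$. We combine $F_1$ and $F_0$ into a measure on $\gamma$:

$$d\nu=F_1\,d\mu+\sum_{P\in\mathbf P}F_0(P)\,\delta_P .$$

For $X=(s,t)$ and $Y=(s,\tau)$, let $\rho(Y,X)$ be the transition matrix defined by $\partial_\tau\rho=f_p(s,\tau)\rho$ and $\rho(X,X)=I$. It is $C^1$ in $(s,t,\tau)$. For two points on a horizontal line, define $\rho$ in the same way from $f_q$. These are the matrices $\rho_1,\rho_2$ of [B1, (4.13)]. For fixed $s$ and bounded $r$, variation of constants says that

$$\varphi(t)=r(t)+\int_t^{\beta(s)}\varphi f_p\,d\tau
\quad\Longleftrightarrow\quad
\varphi(t)=r(t)+\int_t^{\beta(s)}r(\tau)\,\partial_\tau\rho\big((s,\tau),(s,t)\big)\,d\tau . \tag{3.3}$$

**Definition 3.1.** A function $\varphi$ on $G_R$ is *regular* if, on each cell:

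- it is uniformly continuous and $C^1$, with a continuous derivative $\varphi_{st}$;
- $\varphi_s$ extends continuously to the upper and lower sides, and $\varphi_t$ to the left and right sides, corners excluded.

An oblique side counts as both upper and right. Values on $\gamma$ mean limits from $G_R$. ///

**Theorem 3.1.** *Under (A1)–(A3), the co-state is regular and satisfies*

$$\psi_{st}=H_x-D_sH_p-D_tH_q\qquad\text{in }G_R. \tag{3.4}$$

**Proof:** Let $X\in G_R$. In (3.2), apply the Gauss-Green theorem on $E(X)$ to $(\Phi_p,\Phi_q)$, and write $\Phi_{1,\eta}(B_s)-\Phi_{1,\eta}(A_t)$ as the integral of $D_\mu\Phi_{1,\eta}$ over $\gamma(X)$ plus the jumps. This gives

$$\psi(X)=\nu(\gamma(X))+\iint_{E(X)}(F+\psi f_x)+\int_t^{\beta(s)}\psi f_p\,d\tau+\int_s^{\alpha(t)}\psi f_q\,d\sigma . \tag{3.5}$$

This equation is symmetric in the roles of $s$ and $t$.

While $X$ stays in one cell, $A_t$ and $B_s$ move uniformly continuously, each along one arc, and the segments joining them to $X$ cross fixed sequences of cells. Hence $k$ is uniformly continuous on each cell, and $T^*$ preserves this property. The Picard iterates of (3.2), started at $0$, therefore have it, and so does their uniform limit $\psi$.

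Let $r$ be the right side of (3.5) without its third term. On each cell,

$$r_s=-\frac{F_1}{n_2}(B_s)-\int_t^{\beta(s)}(F+\psi f_x)\,d\tau-\psi f_q ,$$

which is continuous up to the upper and lower sides. Now (3.3) expresses $\psi$ through $r$. Split the integral there at the vertex lines and apply Leibniz's rule, with $\beta'=-(n_1/n_2)(B_s)$. It follows that $\psi_s$ exists and has the same continuity as $r_s$. By symmetry, the corresponding statement holds for $\psi_t$.

We may thus differentiate (3.5) in $s$:

$$\psi_s+\psi f_q=-\frac{F_1+n_1\psi f_p}{n_2}(B_s)-\int_t^{\beta(s)}\big(F+\psi f_x-D_s(\psi f_p)\big)\,d\tau . \tag{3.6}$$

Differentiating (3.6) in $t$ shows that $\psi_{st}$ exists and equals the continuous function $F+\psi f_x-D_s(\psi f_p)-D_t(\psi f_q)$. This is (3.4). ///

**Remark 3.1.** Our $\psi$ is the co-state of [B1]. Let $\xi$ solve the linearized state equation with zero data and a continuous forcing $g$, so that $z=\xi_{st}$ satisfies $z=f_yTz+g$. By Lemma A.1 and (3.2), the linearized cost of $\xi$ is

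$$\iint_G(k+T^*\Phi_y)z=\iint_G\psi\,(z-f_yTz)=\iint_G\psi g .$$

Formula (3.8) of [B1] is obtained by inserting Riemann's representation of $\xi$ into the same linearized cost and reading off the coefficient of the forcing. The two co-states therefore agree almost everywhere, and by continuity on $G_R$. No proof below uses this remark. ///

## 4. Side conditions for the Hamiltonian equations.

Assumptions (A1)–(A3) are in force in this section.

**Theorem 4.1.** *At interior points of a flat arc,*

$$(n_1^2-n_2^2)\,\psi_\mu+n_1H_p+n_2H_q+\Phi_{1,x}-D_\mu\Phi_{1,\eta}=0. \tag{4.1}$$

*At interior points of an oblique arc,*

$$\psi=0,\qquad n_2\psi_s=n_1\psi_t=-F_1 . \tag{4.2}$$

**Proof:** Letting $t\to\beta(s)$ in (3.6), we obtain, on every non-vertical arc,

$$n_2\psi_s+\psi(n_1f_p+n_2f_q)+F_1=0 .$$

By symmetry, the same holds on non-horizontal arcs with $n_1\psi_t$ in place of $n_2\psi_s$. Since $\psi_\mu=-\psi_s$ on horizontal arcs and $\psi_\mu=\psi_t$ on vertical arcs, this proves (4.1).

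When $X$ tends to an interior point of an oblique arc, $E(X)$ shrinks to that point, which is not an atom of $\nu$. So every term of (3.5) tends to $0$, and (4.2) follows. ///

**Definition 4.1.** For $X\in G$, let $L^\uparrow(X)$ and $L^\to(X)$ be the sets of points of $\gamma$ lying directly above $X$ and directly to its right, $X$ itself excluded. Put

$$\Lambda^\uparrow(X)=\int_{L^\uparrow(X)}d\nu(Y)\,\rho(Y,X)
=\int_{L^\uparrow(X)}F_1\,\rho(\cdot,X)\,d\mu+\sum_{P\in\mathbf P\cap L^\uparrow(X)}F_0(P)\,\rho(P,X),$$

and define $\Lambda^\to(X)$ in the same way from $L^\to(X)$. ///

**Theorem 4.2.** *Let $P=(c,d)$ be a vertex. As $X\to P$ within $G_R$, from any of the following quadrants for which this is possible,*

$$\psi(X)\to\begin{cases}\Lambda^\uparrow(P)+\Lambda^\to(P)+F_0(P),& s<c,\ t<d,\\ \Lambda^\uparrow(P),& s<c,\ t>d,\\ \Lambda^\to(P),& s>c,\ t<d.\end{cases} \tag{4.3}$$

**Theorem 4.3.** *Let $X=(s,t)\in\operatorname{int}G$ lie on exactly one vertex line. According as that line is vertical or horizontal,*

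$$\psi(s-,t)-\psi(s+,t)=\Lambda^\uparrow(X)\qquad\text{or}\qquad\psi(s,t-)-\psi(s,t+)=\Lambda^\to(X). \tag{4.4}$$

**Proof of Theorems 4.2 and 4.3:** Extend $\psi$ by zero outside $G$, and let $s=c>0$ be a vertex line. For $0<t<\beta(c)$ not the ordinate of a vertex, put $\Omega(t)=\psi(c-,t)-\psi(c+,t)$. Across this line, the second and fourth terms of (3.5) are continuous, and the first jumps by $\nu(L^\uparrow(c,t))$. Dominated convergence in the third term gives

$$\Omega(t)=\nu(L^\uparrow(c,t))+\int_t^{\beta(c)}\Omega f_p\,d\tau .$$

Solve this equation by (3.3) and interchange the two integrations. For every $t\in[0,\beta(c)]$ we get

$$\int_t^{\beta(c)}\Omega f_p\,d\tau=\int_{L^\uparrow(c,t)}d\nu(Y)\,\big(\rho(Y,(c,t))-I\big)=\Lambda^\uparrow(c,t)-\nu(L^\uparrow(c,t)). \tag{4.5}$$

Hence $\Omega(t)=\Lambda^\uparrow(c,t)$. Together with its mirror image, this proves (4.4).

Now let $X\to P=(c,d)$ in (3.5).

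- In the three cases of (4.3), the first term tends to the $\nu$-measure of $L^\uparrow(P)\cup L^\to(P)\cup\{P\}$, of $L^\uparrow(P)$, and of $L^\to(P)$, respectively.
- The double integral tends to $0$, since $E(P)\subset\gamma$.
- If $s>c$, then $\beta(s)\le d$, and the third term tends to $0$. If $s<c$, it tends to $\int_d^{\beta(c)}\Omega f_p\,d\tau$, because $\psi(c+,\tau)=0$ for $\tau>d$. By (4.5), this limit is $\Lambda^\uparrow(P)-\nu(L^\uparrow(P))$.
- Symmetrically, the fourth term tends to $0$ if $t>d$, and to $\Lambda^\to(P)-\nu(L^\to(P))$ if $t<d$.

Adding these limits gives (4.3). ///

**Remark 4.1.** Formula (4.3) is (4.9) of [B1]. Formula (4.4) corrects (4.10) of [B1], whose sums omit the vertex through which the line is drawn. For example, let $G$ be the triangle $s+t\le1$, with one vertex $P$ inside the hypotenuse. Take $f=u$ and $J=x(P)$. By either definition, the co-state is the indicator function of $W(P)$. Its jumps equal $1$, whereas the printed formula gives $0$. ///

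**Theorem 4.4.** *The co-state is the only regular solution of (3.4) that satisfies (4.1)–(4.4).*

**Proof:** The difference $\varphi$ of two such solutions has no jumps, has limit $0$ at the vertices, and satisfies

$$\varphi_{st}=\varphi f_x-D_s(\varphi f_p)-D_t(\varphi f_q).$$

It vanishes on oblique arcs. It also vanishes on each vertical arc, where $\varphi_t+\varphi f_p=0$ and the limit at the upper end is $0$. Thus $\varphi(A_t)=0$ for $(s,t)\in G_R$.

Put $w=\varphi_s+\varphi f_q$. By (4.1) and (4.2), $w(B_s)=0$. The two traces of $\varphi$ on a horizontal vertex line agree, and hence so do their $s$-derivatives. So $w(s,\cdot)$ is continuous, and in $G_R$

$$w_t=\varphi\,(f_x-D_sf_p+f_qf_p)-wf_p .$$

Gronwall's inequality gives $|w(s,t)|\le C\int_t^{\beta(s)}|\varphi(s,\tau)|\,d\tau$. Integrating $\varphi_s=w-\varphi f_q$ from $X$ to $A_t$, we find

$$|\varphi(X)|\le C'\Big(\iint_{E(X)}|\varphi|+\int_s^{\alpha(t)}|\varphi|\,d\sigma\Big),\qquad X\in G_R .$$

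Set $\varphi=0$ off $G_R$. The last assertion of Lemma B.1 now gives $\varphi=0$. ///

## 5. An extremum principle.

In this section we assume only (A1). We call $w$ an *essential limit value* of a function at $X$ if, outside any given null set, there is a sequence tending to $X$ along which the function tends to $w$. A bounded measurable function on $G$ has such values at every point.

**Theorem 5.1.** *Let $u$ be an optimal control, with state $y$ and co-state $\psi$. Then, for almost every $X\in G$,*

$$H(X,y(X),\psi(X),u(X))\le H(X,y(X),\psi(X),v)\qquad\text{for all }v\in\mathbf U. \tag{5.1}$$

*At every point of continuity of $u$, (5.1) holds with any essential limit value of $(y,\psi)$ in place of $(y(X),\psi(X))$. In particular, (5.1) holds wherever $u$, $y$ and $\psi$ are continuous.*

**Proof:** Let $\tilde u$ be another control, with state $\tilde y$. Put $z=f(\cdot,\tilde y,\tilde u)-f(\cdot,y,u)$, so that $\tilde y-y=Tz$. A bar over a derivative of the data denotes its mean over the segment from $y$ to $\tilde y$, with the control kept equal to $u$. For instance,

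$$\bar f_y=\int_0^1f_y\big(\cdot,\,y+\theta(\tilde y-y),\,u\big)\,d\theta .$$

Form $\bar k$ by (3.1) from the barred derivatives, and let $\bar\psi$ solve

$$\bar\psi=\bar k+T^*(\bar\Phi_y+\bar\psi\bar f_y). \tag{5.2}$$

We suppress the argument $X$. By Lemma A.1, the increment of the last two terms of (2.2) is exactly

$$\begin{aligned}\iint_G\bar kz&=\iint_G\big[\bar\psi z-(\bar\Phi_y+\bar\psi\bar f_y)(\tilde y-y)\big]\\&=\iint_G\big[\bar\psi z-H(\tilde y,\bar\psi,u)+H(y,\bar\psi,u)\big].\end{aligned}$$

Adding the increment $\iint_G[\Phi(\tilde y,\tilde u)-\Phi(y,u)]$ of the first term, we obtain

$$J(\tilde u)-J(u)=\iint_G\big[H(\tilde y,\bar\psi,\tilde u)-H(\tilde y,\bar\psi,u)\big]. \tag{5.3}$$

Fix $v\in\mathbf U$ and $X_0\in\operatorname{int}G$. Let $\tilde u$ equal $v$ on the disc $\Delta_\varepsilon$ of small radius $\varepsilon$ about $X_0$, and $u$ elsewhere. This control is piecewise continuous if $u$ is. Every line meets $\Delta_\varepsilon$ in length at most $2\varepsilon$, so (B.1), applied to the equation for $\tilde y$, gives

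$$\|\tilde y-y\|\le C\,\big\|T[f(\cdot,y,\tilde u)-f(\cdot,y,u)]\big\|=O(\varepsilon).$$

The barred derivatives therefore converge uniformly to the unbarred ones. Applying (B.1) to (5.2), with $\psi$ as the comparison function, gives $\|\bar\psi-\psi\|\to0$. By optimality and (5.3),

$$0\le\frac{J(\tilde u)-J(u)}{\pi\varepsilon^2}=\frac1{\pi\varepsilon^2}\iint_{\Delta_\varepsilon}\big[H(y,\psi,v)-H(y,\psi,u)\big]+o(1).$$

Lebesgue's differentiation theorem, used for a countable dense set of values $v$, proves (5.1) outside a null set. The remaining assertions follow by taking limits along sequences outside that set. ///

**Remark 5.1.** In [B1], the state gradient and the co-state are continuous on $G_R$, as the passage to the limit in its formula (5.10) requires. Theorem 5.1 then gives (5.1) at every point of $G_R$ where $u$ is continuous, which is the assertion made there. We do not need its hypothesis of differentiability in $u$.

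For general piecewise continuous controls, some convention such as essential limit values is unavoidable. If $x_{st}$ is the indicator function of $[0,\frac12]^2$ and the data are zero, then $x_s$ does not exist at $(\frac12,\frac34)$, although $x_{st}$ is continuous there. ///

## Appendix A: integration formulae.

**Lemma A.1.** *Let $z,g$ be bounded Borel functions on $G$, let $c_0,c_1$ be bounded Borel row-valued functions on $\gamma$, and let $c_P$ be row vectors. Write $Tz=(\xi,\xi_s,\xi_t)$ and $\xi_\mu=-n_2\xi_s+n_1\xi_t$. Then*

$$\iint_Gg\,Tz=\iint_G(T^*g)\,z,$$

$$\int_\gamma(c_0\xi+c_1\xi_\mu)\,d\mu+\sum_{P\in\mathbf P}c_P\,\xi(P)=\iint_G\Big[\int_{\gamma(X)}c_0\,d\mu+c_1(A_t)-c_1(B_s)+\sum_{P\in\mathbf P\cap\gamma(X)}c_P\Big]z .$$

**Proof:** The first formula, and the terms in $c_0$ and $c_P$, follow from Fubini's theorem, since $X\in W(Y)$ means $Y\in E(X)$. Next, $n_2\,d\mu=|ds|$ on $\gamma$, and all but countably many vertical lines over $[0,a]$ meet $\gamma$ only at $B_s$. Hence

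$$\int_\gamma c_1n_2\,\xi_s\,d\mu=\int_0^ac_1(B_s)\int_0^{\beta(s)}z(s,t)\,dt\,ds=\iint_Gc_1(B_s)\,z .$$

The term $c_1n_1\xi_t$ is symmetric. ///

## Appendix B: solvability of the integral equations.

**Lemma B.1.** *Let $K$ be $T$ or $T^*$. Let $N(X,w)$ be Borel, bounded for $w=0$, and Lipschitz in $w$ with constant $L$. For bounded Borel $h$, the equation $w=h+KN(\cdot,w)$ has exactly one bounded Borel solution, which is the uniform limit of the Picard iterates. For every bounded Borel $w'$,*

$$\|w-w'\|\le C\,\|w'-h-KN(\cdot,w')\|, \tag{B.1}$$

*where $C$ depends only on $L$ and $G$. Also, a bounded Borel function $\varphi$ with $|\varphi|\le L\,T^*(|\varphi|,|\varphi|,|\varphi|)$ is zero.*

**Proof:** Use the equivalent norm $\sup e^{-\lambda(s+t)}|w|$ for $T$, and $\sup e^{\lambda(s+t)}|w|$ for $T^*$. For $\lambda\ge1$, each of the three integrals in $K$ has operator norm at most $1/\lambda$. With $\lambda=\max(1,6L)$, the map $w\mapsto h+KN(\cdot,w)$ is thus a contraction with constant $\frac12$. Banach's theorem gives the solution, and (B.1) with $C=2e^{\lambda(a+b)}$. The same estimate shows that the weighted norm of $\varphi$ is at most half of itself. ///
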